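# The Optimal Order of Robustness to Beliefs in Budget-Balanced Social Utility Maximization at Regular Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget-balanced mechanisms for allocating divisible resources are usually analyzed in Nash equilibrium, as if agents knew each other's valuations. We determine the order of the welfare loss when they know them only up to $\varepsilon$. There are $N\ge3$ agents, linear constraints, and smooth, strongly concave valuations with known bounds. An optimum is called regular if its binding constraints are independent, fix no agent's allocation, and satisfy strict complementarity with a known margin.

For each $2\le k\le N-1$ we construct a deterministic mechanism with finite-dimensional messages that is feasible and strongly budget balanced at every message profile. Under any common prior for which the valuations lie within $\varepsilon$, in $C^{k+1}$, of a profile with a regular optimum, every Bayes–Nash equilibrium loses $O(\varepsilon^{2k})$ in expected welfare. The designer knows neither the profile, nor the prior, nor $\varepsilon$. When the binding constraints couple all agents, the resulting exponent $2N-2$ is the best possible for budget-balanced mechanisms, even with unrestricted messages and a known prior. In that case a Lipschitz mechanism with bounded messages also needs $(k-1)/2$ numbers from every agent to reach order $\varepsilon^{2k}$.

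## 1 Introduction

Rate allocation in networks and the provision of public goods both require maximizing a sum of privately known valuations under linear constraints. Sinha and Anastasopoulos [21] treat such problems in one framework. They ask for full Nash implementation with a small message space, and for feasibility and strong budget balance (SBB) even off equilibrium. They also observe that complete information is an implausible assumption in a network. Their paper ends by asking how robust such mechanisms are to agents' beliefs, and how robustness is related to learning.

We study the quantitative form of this question. Suppose the valuations are within $\varepsilon$ of a profile $\bar v$ that the designer does not know. Using the allocation that is optimal for $\bar v$ would lose $O(\varepsilon^2)$. A mechanism can do better only by responding correctly to private information, and SBB limits the incentives it can offer for this.

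Earlier work leaves the attainable order open. Results on implementation under information perturbations [1, 7, 19] are qualitative, and the finite mechanisms of [5, 7] have agents report from a finite set of states. With independent types, the expected externality mechanism is efficient and balanced [3]. With finitely many correlated types, balanced efficient mechanisms exist for generic priors, though not for all [2]. These mechanisms use the prior, require complete reports, and guarantee only one good equilibrium. Other work bounds the cost of budget balance as the population grows [9, 10, 18, 23]. We know of no earlier result that identifies the optimal order in $\varepsilon$.

Our results hold for $N\ge3$ and smooth, strongly concave valuations, near a profile $\bar v$ that is *regular* in the sense of Section 2.3.

- For each $2\le k\le N-1$, one mechanism has expected loss at most $C\,\mathbb E\|v-\bar v\|^{2k}$ in **every** Bayes–Nash equilibrium of **every** common-prior information structure. It is always feasible and SBB (Theorem 4.5).
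- If the binding constraints couple all agents, there is a prior under which **every** equilibrium of **every** SBB mechanism loses at least $c\,\varepsilon^{2N-2}$. The choice $k=N-1$ is therefore optimal (Theorem 4.6).
- Under the same coupling condition, a Lipschitz mechanism that gives some agent only $d$ bounded real numbers loses at least $c\,\varepsilon^{4d+2}$ under some prior (Theorem 4.7).
- The inequality that gives robustness also shows that gradient play converges to the optimal allocation at every regular profile (Theorem 5.1).

Several ingredients are known. Groves payments [8] applied to finite-dimensional surrogate valuations appear in [12, 22]. Forecasts of other agents' messages are used for budget balance in [11], and rebates built from alternating sums appear in [17]. A mixed derivative of order $N$ is the classical obstruction to balanced dominant-strategy mechanisms [14]. Balanced transfers are known to be unable to deter deviations whose author cannot be identified [13, 15]. Our main inequality combines variational stability [16] with deviations that depend only on an agent's own valuation [20]. For auctions with finitely many messages, the trade-off between welfare and communication is studied in [6].

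Two devices connect these ingredients. A second alternating sum turns the unbalanced remainder of the Groves payments into a very small change of marginal prices. Penalties with conjugate exponents then make the agents themselves supply the point around which the payments are expanded.

Section 2 states the problem and Section 3 defines the mechanism. Section 4 proves the equilibrium results and the lower bounds. Section 5 treats learning, and Section 6 discusses what remains open.

## 2 Motivation and Centralized Problem

### 2.1 Resource allocation with private information

**Unicast service.** Let $N\ge3$ agents share one saturated link, and suppose that only agent 1's marginal valuation is uncertain, by $\pm\varepsilon$. The mechanism of [21] projects demands radially toward a fixed point $\theta$. Thus agent 1 cannot affect the ratio $(x_2-\theta_2)/(x_3-\theta_3)$. The efficient ratio changes at first order in $\varepsilon$ unless $(x_j-\theta_j)v_j''(x_j)$ happens to be equal for $j=2,3$. So that mechanism generally loses at least order $\varepsilon^2$.

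**Public goods.** Here $x_1=\dots=x_N$. The efficient response to one agent's information depends on the curvature of everyone's valuation. Under complete information, marginal valuations alone certify optimality, so equilibrium need not reveal curvature. A robust mechanism has to elicit it when it matters.

### 2.2 General centralized problem

Let $\mathcal N=\{1,\dots,N\}$, and let the linear subspace $X\subseteq\mathbb R^N$ represent the equality constraints. The problem is
$$\max_{x\in\mathcal C}\ \sum_i v_i(x_i),\qquad \mathcal C=\{x\in X:\ \sigma_l(x):=c_l-A_l^\top x\ge0\ \ \forall l\in\mathcal L\}.\tag{CP}$$
The finite list $\mathcal L$ includes the constraints $x_i\ge0$, and $0\in\mathcal C\subseteq[0,1]^N$. Agent $i$'s payoff is $u_i=v_i(x_i)-t_i$, where $t_i$ is his tax.

Write $x^\star(v)$ for the optimum and
$$\mathrm{Loss}(v,x)=\sum_i\big[v_i(x_i^\star(v))-v_i(x_i)\big].$$
For a profile of functions $m$, let $m(x)=(m_i(x_i))_i$. The symbol $|\cdot|$ denotes a Euclidean norm.

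### 2.3 Assumptions and KKT conditions

Fix $2\le k\le N-1$ and positive constants $\mu,M,\rho$.

**(A1)** Each valuation belongs to
$$\mathcal V=\Big\{v\in C^{k+1}[0,1]:\ v''\le-\mu,\quad \|v\|:=\max_{1\le j\le k+1}\sup|v^{(j)}|\le M\Big\}.$$

For profiles put $\|v\|^2=\sum_i\|v_i\|^2$. Strong concavity gives
$$\mathrm{Loss}(v,x)\ge\tfrac\mu2|x-x^\star(v)|^2\qquad(x\in\mathcal C).\tag1$$
The KKT conditions say that $v'(x^\star)-\sum_l\lambda_lA_l\perp X$, with $\lambda_l\ge0$ and $\lambda_l\sigma_l(x^\star)=0$.

For $x\in\mathcal C$, let $I(x)$ be the set of tight constraints, and let
$$\mathcal T(x)=\{d\in X: A_l^\top d=0\ \ \forall l\in I(x)\}.$$
Call $x$ *nondegenerate* if the $A_l$, $l\in I(x)$, are linearly independent as functionals on $X$, and if for every $i$ some $d\in\mathcal T(x)$ has $d_i\ne0$. Such a point lies in $(0,1)^N$.

**(A2)** The benchmark profile $\bar v\in\mathcal V^N$ is *regular*: its optimum $\bar x$ is nondegenerate, and every constraint has either slack at least $2\rho$ or multiplier at least $2\rho$.

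Only the benchmark needs to be regular. The realized valuations need not be.

The lower bounds use one more condition. Call $\bar v$ *coupled* if there is no partition of $\mathcal N$ into two nonempty groups such that $\mathcal T(\bar x)$ is a sum of subspaces supported on the two groups.

For example, suppose that individual allocations range over $[0,1]$ and the optimal ones lie in $[2\rho,1-2\rho]$. The profile is then regular and coupled for a public good. If marginal valuations are at least $2\rho$, it is also regular and coupled for a single link. The same holds for any connected unicast network with unit weights in which each link has two users who use no other link.

## 3 Mechanism

Each agent reports a marginal valuation curve from a finite-dimensional space. Agents 1 and 2 also forecast the profile of reports.

**Information assumptions.** An *information structure* is a joint distribution of types $\omega_1,\dots,\omega_N$, where $v_i\in\mathcal V$ is a measurable function of $\omega_i$. Types may be arbitrarily correlated and may carry information about other agents. Equilibrium means Bayes–Nash equilibrium, with mixed strategies allowed. The designer knows only the constraints and $k,\mu,M,\rho$. Up to Theorem 4.5, constants denoted $C$ depend only on these data.

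### 3.1 Allocation

We smooth the constraints in a way that changes nothing near a regular optimum.

Choose a smooth convex function $\varsigma$ with $\varsigma(\zeta)=0$ for $\zeta\le-\rho$, $\varsigma(\zeta)>0$ for $\zeta>-\rho$, and $\varsigma(\zeta)=\zeta$ for $\zeta\ge\rho$. Put $\lambda(\zeta)=\varsigma(\zeta)-\zeta$. The curve $\{(\varsigma(\zeta),-\lambda(\zeta))\}$ is the subdifferential of a convex function $\alpha$ with domain $[0,\infty)$ that vanishes on $[\rho,\infty)$. Also choose a smooth convex $\beta$ on $(0,\infty)$ that vanishes on $[\rho,\infty)$ and tends to $+\infty$ at $0$.

Let $\mathcal B$ consist of the inclusion-minimal sets among the $I(y)$ with $y\in\mathcal C$ degenerate. On $X$ define
$$B(x)=\sum_{I\in\mathcal B}\beta\Big(\sum_{l\in I}\sigma_l(x)\Big),\qquad \Phi(x)=B(x)+\sum_l\alpha(\sigma_l(x)).$$
If $I(y)\subseteq I(x)$ and $y$ is degenerate, then so is $x$. Hence the closed convex function $\Phi$ is finite exactly at the nondegenerate points of $\mathcal C$.

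Call $m=(m_i)$ *admissible* if each $m_i\in C^1[0,1]$ has $m_i'<0$. With $V_i(y)=\int_0^ym_i$, the allocation is
$$x(m)=\arg\max_x\Big[\sum_iV_i(x_i)-\Phi(x)\Big].$$
Let $W(m)$ be the maximum value.

Independence of the tight constraints at a nondegenerate point gives Slater's condition. So $x=x(m)$ is characterized by the existence of $\zeta\in\mathbb R^{\mathcal L}$ with
$$\sigma_l(x)=\varsigma(\zeta_l)\ \ \forall l,\qquad m(x)-\nabla B(x)-\sum_l\lambda(\zeta_l)A_l\perp X.\tag2$$

**Lemma 3.1 (Response).** *If admissible reports are jointly $C^n$ in their argument and finitely many parameters, $n\ge1$, then $x(m)$ is $C^n$ in the parameters. Its derivative in a direction $\nu$ is $Q\,\nu(x)$, where $Q=Q(m)$ is symmetric and positive semidefinite with range $\mathcal T(x)$. There is $w>0$, independent of $k$, such that $w\le Q_{ii}\le2/\mu$ whenever*
$$|m_j|\le M+1,\qquad -M-1\le m_j'\le-\mu/2\qquad\text{on }[0,1],\ \text{for all }j.\tag3$$

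*Proof.* Linearize (2). A tight constraint has $\varsigma'(\zeta_l)=0$, so $dx\in\mathcal T(x)$. A slack constraint has $\varsigma'(\zeta_l)>0$, so $d\zeta_l$ can be eliminated. This gives $\nu(x)-H\,dx\perp\mathcal T(x)$, where
$$H=\operatorname{diag}(-m_i'(x_i))+\nabla^2B(x)+\sum_{l\notin I(x)}\frac{1-\varsigma'(\zeta_l)}{\varsigma'(\zeta_l)}A_lA_l^\top$$
is positive definite. This determines $dx$, and independence determines the remaining $d\zeta_l$. The implicit function theorem applies, and $Q$ is the inverse of the form $H$ on $\mathcal T(x)$.

Nondegeneracy gives $Q_{ii}>0$, and (3) gives $Q_{ii}\le2/\mu$. Replacing each $m_j$ by its tangent line at $x_j$ changes neither $x$ nor $Q$. Under (3), these lines lie in a fixed compact set of admissible affine reports. Continuity on that set gives $w$. ∎

**Lemma 3.2 (Exactness).** *For $v\in\mathcal V^N$, admissible $m$ and $x=x(m)$,*
$$\mu|x-x(v')|\le|m(x)-v'(x)|.\tag4$$
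*If $\bar v$ is regular, then $x(\bar v')=\bar x$. There is $c_0>0$, independent of $\bar v$, such that $|m(x)-\bar v'(x)|\le c_0$ implies the following: $I(x)=I(\bar x)$, the point $x$ maximizes $\sum_iV_i$ over $\mathcal C$, $H=\operatorname{diag}(-m_i'(x_i))$, and $\Phi(x(\cdot))$ is constant near $m$.*

*Proof.* Put $y=x(v')$. Monotonicity of $\partial\Phi$ gives $(m(x)-v'(y))\cdot(x-y)\ge0$. Adding $(v'(y)-v'(x))\cdot(x-y)\ge\mu|x-y|^2$ proves (4).

Every $I\in\mathcal B$ contains a constraint that is slack at $\bar x$, so $B$ vanishes near $\bar x$. Then (2) holds for $\bar v'$ at $\bar x$, with $\zeta_l$ equal to the slack minus the multiplier.

For small $c_0$, (4) shows that constraints slack at $\bar x$ have slack greater than $\rho$ at $x$. Their $\lambda$-terms vanish, and $B$ vanishes near $x$. The other $\lambda(\zeta_l)$ are determined linearly by $m(x)$, which is within $(1+M/\mu)c_0$ of $\bar v'(\bar x)$. They therefore exceed $\rho$, which means $\zeta_l<-\rho$. So (2) reduces to the KKT conditions on $\mathcal C$, and these strict inequalities persist near $m$. The constant $c_0$ is uniform because there are finitely many sets $I(\bar x)$. ∎

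### 3.2 Message space

Take a smooth nonnegative partition of unity $\chi_j(x)=\chi(Jx-j)$, $0\le j\le J$, with $\chi$ supported in $[-1,1]$ and $J\ge3$. Let $E$ be the space of functions $\sum_j\chi_jp_j$ on $[0,1]$, where the $p_j$ are polynomials of degree less than $k$. It contains the constants and has dimension at most $(J+1)k$. Give it the $L^2$ norm.

**Lemma 3.3 (Approximation).** *For each $y\in[0,1]$ there is a linear map $\Pi_y:C^{k+1}[0,1]\to E$ such that $a=v'-\Pi_yv$ satisfies*
$$|a'|\le C_0\|v\|/J,\qquad |a(x)|\le C_{J,k}\|v\|\,|x-y|^k,$$
*where $C_0$ depends only on $\chi$.*

*Proof.* Let $p_j$ be the Taylor polynomial of $v'$ of degree $k-1$, taken at $y$ if $|j/J-y|\le2/J$ and at $j/J$ otherwise. On the support of $\chi_j$, the distance to the expansion point is at most $3/J$. There $|v'-p_j|\le 9\|v\|/(2J^2)$ and $|v''-p_j'|\le3\|v\|/J$. Differentiating $a=\sum_j\chi_j(v'-p_j)$ gives the first bound.

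For $|x-y|\le1/J$, the function $\Pi_yv$ equals the Taylor polynomial at $y$, which gives the second bound there. Elsewhere the second bound follows from the first and $a(y)=0$. ∎

Fix $J$ so that
$$\eta:=C_0M/J\le\min\{1,\ \mu/2,\ w\mu^2/16\}.$$
Let $\mathcal M\subset E$ be the compact convex set defined by the bounds in (3). Then $\Pi_yv\in\mathcal M$ for all $v\in\mathcal V$.

Every agent sends a report $m_i\in\mathcal M$. Agents 1 and 2 also send forecasts $r^1,r^2\in\mathcal M^N$. The message profile $s=(m,r^1,r^2)$ consists of at most $3(J+1)kN$ real numbers, and $J$ does not depend on $k$.

For the link $\{x\in[0,1]^N:\sum_ix_i\le cN\}$ with $2\rho<c<1$, the number $J$ can also be chosen independently of $N$. Indeed, $B=\sum_i[\beta(x_i)+\beta(1-x_i)]$. By (2), the link price is at most $M+1$, so each $x_i$ stays in a fixed compact subinterval of $(0,1)$. The form $H$ is then uniformly bounded on transfers of rate between two agents, which bounds $Q_{ii}$ from below.

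### 3.3 Taxes

The Groves payment to agent $i$, and the sum of these payments, are
$$\Gamma_i(m)=W(m)-V_i(x_i(m)),\qquad F(m)=\sum_i\Gamma_i(m)=(N-1)W(m)-\Phi(x(m)).$$
Both are smooth on the admissible profiles in $E^N$. This follows from Lemma 3.1 and the envelope formula $\partial_iW[\nu]=\int_0^{x_i}\nu$, where $\partial_i$ denotes differentiation in $m_i$.

We recover $F$ from the group $\mathcal K=\{1,\dots,k+1\}$. For $S\subseteq\mathcal K$, let $m^{S,b}$ be $m$ with $m_j$ replaced by $b_j$ for every $j\in S$. For a function $G$ of the reports, put
$$\Delta^bG(m)=\sum_{S\subseteq\mathcal K}(-1)^{|S|}G(m^{S,b}),\qquad \Delta_i^bG(m)=-\sum_{\substack{\emptyset\ne S\subseteq\mathcal K\\ \min S=i}}(-1)^{|S|}G(m^{S,b}).$$
Then $G=\Delta^bG+\sum_i\Delta_i^bG$. For fixed $b$, the term $\Delta_i^bG$ does not depend on $m_i$.

Given a forecast $r$, the first alternating sum gives
$$h_i(m;r)=\Delta_i^rF(m),\qquad R(m;r)=\Delta^rF(m).$$
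The remainder $R$ depends on the full shapes of the reports. An agent who was charged $R$ directly would have a reason to distort the shape of his own. To avoid this, shift each forecast vertically until it meets the report at the allocated quantity:
$$b_j=r_j+m_j(x_j)-r_j(x_j),\qquad x=x(m).$$
The second alternating sum is
$$g_i(m;r)=\Delta_i^b[R(\cdot\,;r)](m).$$

Set $\tau_i^0=-\Gamma_i+h_i+g_i$ and
$$\tau_i(m;r)=\tau_i^0(m;r)-\tau_i^0(r;r)+r_i(\xi_i)\xi_i-\tfrac1N\,r(\xi)\cdot\xi,\qquad \xi=x(r).$$
When the forecast is correct, each agent thus pays for his allocation at his marginal price and receives an equal share of the revenue.

No forecaster should choose the forecast used in his own $\tau_i$. The taxes before penalties are therefore:

- $\tau_1(m;r^2)$ for agent 1;
- $\tau_3(m;r^1)+\tau_1(m;r^1)-\tau_1(m;r^2)$ for agent 3;
- $\tau_i(m;r^1)$ for every other agent $i$.

Finally, let $q=2k/(2k-1)$ and
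$$P(s)=\sum_{i\ne1}|m_i-r^1_i|^{2k}+|m_1-r^2_1|^{2k}+|r^1-r^2|^q.$$
Each of these $N+1$ terms involves the messages of exactly two agents. Both of them pay $K$ times the term, and a fixed third agent receives the proceeds. The constant $K$ is chosen in Lemma 4.3.

The function $P$ is convex and $C^1$. The gradient of an agent's net penalty in his own message $s_i$ is $K\nabla_{s_i}P$.

## 4 Equilibrium Results

We first check feasibility and budget balance. We then bound the effect of the balancing terms on incentives, and derive one inequality that holds at every message profile. Throughout,
$$x=x(m),\qquad f=v'(x)-m(x),\qquad \delta=|r^1-r^2|,\qquad D=|m-r^1|+\delta.$$

**Lemma 4.1 (Feasibility and Strong Budget Balance).** *At every message profile, $x\in\mathcal C$ and $\sum_it_i=0$.*

*Proof.* Feasibility holds by construction.

Since $b_j(x_j)=m_j(x_j)$, condition (2) gives $x(m^{S,b})=x$ for every $S$. On these profiles $F=(N-1)\sum_jV_j(x_j)-N\Phi(x)$ is additive across agents, so $\Delta^bF(m)=0$. Also $\Delta^bh_i=0$ for $i\in\mathcal K$, because $h_i$ omits $m_i$. As $R=F-\sum_{i\in\mathcal K}h_i$, we get $\Delta^bR(m)=0$.

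Hence $R=\sum_ig_i$ and $F=\sum_i(h_i+g_i)$. It follows that $\sum_i\tau_i(m;r)=0$ for all $m,r$. The taxes before penalties sum to $\sum_i\tau_i(m;r^1)=0$, and the penalties are transfers between agents. ∎

**Lemma 4.2 (Small Distortion).** *Let $\nu\in\mathcal M-\mathcal M$ and $r\in\mathcal M^N$.*

*(a) $|\partial_ig_i(m;r)[\nu]|\le C|m-r|^k\,|\nu(x_i)|$.*

*(b) If $\bar v$ is regular and $\|v-\bar v\|\le c_0/2$, then*
$$\big|\partial_3\big(\tau_1(m;r^1)-\tau_1(m;r^2)\big)[\nu]\big|\le C\delta\,\big(D+|\nu(x_3)|+|f|\big).$$

*Proof.* All profiles used below lie in a fixed compact convex product set of admissible profiles. The derivatives of $F$ are bounded there.

(a) The alternating sum $R(\tilde m;r)$ is an integral over $[0,1]^{k+1}$ of
$$\partial_1\cdots\partial_{k+1}F\,[\tilde m_1-r_1,\dots,\tilde m_{k+1}-r_{k+1}],$$
evaluated at interpolated profiles. Therefore
$$|R(\tilde m;r)|\le C|\tilde m-r|^{k+1},\qquad|\nabla_{\tilde m}R(\tilde m;r)|\le C|\tilde m-r|^k.\tag5$$
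The profiles $m^{S,b}$ in $g_i$ have $i\in S$ and are within $C|m-r|$ of $r$. They depend on $m_i$ only through the constants $m_j(x_j)-r_j(x_j)$. The derivatives of these constants in direction $\nu$ are
$$\big[\mathbf 1_{j=i}+(m_j'-r_j')(x_j)\,Q_{ji}\big]\,\nu(x_i).$$
The chain rule and (5) give (a).

(b) Only $h_1+g_1$ contributes. Fix $m$ and put $Y(r)=\partial_3(h_1+g_1)(m;r)[\nu]$. By smoothness,
$$|Y(r^1)-Y(r^2)|\le\delta\,(|\nabla Y(m)|+CD).$$
Here $\nabla Y(m)$ is a second derivative of $h_1+g_1$ on the diagonal $r=m$. By (5), $g_1=O(|m-r|^3)$, so $g_1$ contributes nothing to it. The function $h_1$ is a $k$-fold difference in the reports $2,\dots,k+1$, so it is $O(|m-r|^k)$. For $k\ge3$ it also contributes nothing.

For $k=2$ we have $\nabla Y(m)[\dot r]=-\partial_2\partial_3F(m)[\dot r_2,\nu]$. If $|f|>c_0/2$, the norm of this functional is at most $C|f|$. Otherwise Lemma 3.2 shows that $F-(N-1)W$ is constant near $m$. The envelope formula gives
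$$\partial_2\partial_3W[\dot r_2,\nu]=\nu(x_3)\,Q_{32}\,\dot r_2(x_2),$$
so $|\nabla Y(m)|\le C|\nu(x_3)|$. ∎

Given a regular $\bar v$, define
$$m_i^\circ=\Pi_{\bar x_i}v_i,\qquad \bar m_i=\Pi_{\bar x_i}\bar v_i,\qquad s^\circ=(m^\circ,\bar m,\bar m).$$
Agent $i$'s part of $s^\circ$ depends on the realized valuations only through $v_i$. Let
$$\Psi(s;v)=\sum_i\big\langle\nabla_{s_i}u_i(s),\,s_i^\circ-s_i\big\rangle$$
be the agents' total first-order gain from moving unilaterally toward $s^\circ$.

**Lemma 4.3 (Main Inequality).** *For a suitable constant $K$, every regular $\bar v$, every $v\in\mathcal V^N$ and every $s$ satisfy*
$$\mathrm{Loss}(v,x)+|f|^2+P(s)\le C\,\Psi(s;v)+C'\,\|v-\bar v\|^{2k},\tag6$$
*with positive constants $C,C'$.*

*Proof.* Put $\varepsilon=\|v-\bar v\|$. For any fixed $K$ all terms are bounded, so the case $\varepsilon>c_0/2$ is covered by enlarging $C'$. Assume $\varepsilon\le c_0/2$.

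*Step 1: approximation error.* Let $a=v'(x)-m^\circ(x)$ and $e=m^\circ(x)-m(x)=f-a$. By (4),
$$|x-\bar x|\le(|f|+\varepsilon)/\mu.\tag7$$
Lemma 3.3 gives both $|a|\le\eta|x-\bar x|$ and $|a|\le C|x-\bar x|^k$. Use the first bound when $|f|\ge\varepsilon$ and the second otherwise. This yields
$$|a|\le\frac{2\eta}{\mu}|f|+C\varepsilon^k,\qquad |e|\le2|f|+C\varepsilon^k.$$

*Step 2: Groves terms.* By the envelope formula, the derivative of $v_i(x_i)+\Gamma_i$ in direction $m_i^\circ-m_i$ is $Q_{ii}f_ie_i$. By the choice of $\eta$,
$$\sum_iQ_{ii}f_ie_i\ge w|f|^2-\frac2\mu|f||a|\ge\frac{3w}4|f|^2-C|f|\varepsilon^k.$$

*Step 3: penalties.* By convexity, the penalties contribute
$$-K\langle\nabla P(s),s^\circ-s\rangle\ge KP(s)-KP(s^\circ)\ge KP(s)-KC\varepsilon^{2k}.$$
A forecaster's own forecast enters his payoff only through these terms.

*Step 4: balancing terms.* The term $h_i$ does not depend on $m_i$. By Lemma 4.2, the remaining contributions have absolute value at most
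$$CD^k|e|+C\delta(D+|e|+|f|).$$
By Step 1, this quantity and the error $C|f|\varepsilon^k$ from Step 2 together are at most
$$\frac w4|f|^2+C\big(D^{2k}+\delta^2+\delta D+\varepsilon^{2k}\big).$$
Since $\delta$ is bounded and $q\le2$, we have $D^{2k}+\delta^2\le CP$. Since $q$ and $2k$ are conjugate exponents, $\delta D\le\delta^q+D^{2k}\le CP$. Altogether,
$$\Psi\ge\frac w2|f|^2+(K-C_1)P-C(1+K)\varepsilon^{2k},$$
where $C_1$ does not depend on $K$. Choose $K=C_1+1$.

*Step 5: welfare.* It remains to show $\mathrm{Loss}\le C|f|^2$. This is immediate if $|f|>c_0/2$. Otherwise apply Lemma 3.2 to $m$ and to $v'$. It gives $x^\star(v)=x(v')$ and $I(x)=I(x^\star(v))$. The KKT conditions then give $v'(x^\star)\cdot(x-x^\star)=0$. By (4),
$$\mathrm{Loss}(v,x)\le\frac M2|x-x^\star|^2\le\frac{M}{2\mu^2}|f|^2.\qquad∎$$

**Lemma 4.4 (Existence).** *Under complete information with a regular profile $\bar v$, the message profile $(\bar m,\bar m,\bar m)$ is a Nash equilibrium. A Bayes–Nash equilibrium exists whenever the joint law of the types is absolutely continuous with respect to the product of its marginals. This includes all finite information structures.*

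*Proof.* We have $x(\bar m)=\bar x$, because $\bar m(\bar x)=\bar v'(\bar x)$. Let agent $i$ deviate. The forecast used in his tax remains $\bar m$, and if $i=3$ his correction term remains zero. His net penalty cannot fall, and $h_i$ is unchanged.

Every profile $m^{S,b}$ in $g_i$ agrees with $\bar m$ outside coordinate $i$. So $R$ vanishes at these profiles, and $g_i=0$. Up to a constant, the rest of his payoff is
$$\bar v_i(x_i)+\sum_{j\ne i}\int_0^{x_j}\bar m_j-\Phi(x).$$
By (2), this is maximized at $\bar x$.

The second claim follows from Balder's theorem [4]. Under the stated absolute continuity, that theorem gives an equilibrium for compact metric action sets and bounded payoffs that are measurable in types and continuous in actions. ∎

**Theorem 4.5 (Robust Full Implementation).** *Let $N\ge3$, $2\le k\le N-1$, and assume (A1). The mechanism of Section 3 is deterministic, $C^1$, feasible and SBB at all messages. For every regular $\bar v$, every information structure and every Bayes–Nash equilibrium,*
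$$\mathbb E\,\mathrm{Loss}(v,x)\le C\,\mathbb E\|v-\bar v\|^{2k}.$$
*If $\mathbb E\|v-\bar v\|^{2k}$ is below a positive constant, every equilibrium is ex ante individually rational: $\mathbb Eu_i\ge\mathbb Ev_i(0)$ for all $i$.*

*In particular, at a commonly known regular profile, a pure Nash equilibrium exists and every pure, mixed or correlated equilibrium yields the optimum almost surely.*

*Proof.* Include private randomization in the types. For $0<\vartheta\le1$, the message $s_i+\vartheta(s_i^\circ-s_i)$ is a strategy available to agent $i$. Payoffs have uniformly bounded gradients. Letting $\vartheta\downarrow0$ in the equilibrium condition and summing over agents therefore gives $\mathbb E\Psi\le0$. By (6),
$$\mathbb E\big[\mathrm{Loss}+|f|^2+P\big]\le C\,\mathbb E\|v-\bar v\|^{2k}.\tag8$$

For individual rationality, note that
$$|t_i-\tau_i(m;m)|\le C(D+P),\qquad \tau_i(m;m)=m_i(x_i)x_i-\tfrac1Nm(x)\cdot x.$$
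By (7), $u_i-v_i(0)$ is therefore within $C(|f|+\|v-\bar v\|+D+P)$ of
$$\bar v_i(\bar x_i)-\bar v_i(0)-\bar v_i'(\bar x_i)\bar x_i+\tfrac1N\bar v'(\bar x)\cdot\bar x.$$
The last term is nonnegative because $0\in\mathcal C$. The other terms sum to at least $\mu\bar x_i^2/2\ge2\mu\rho^2$. By (8) and $D^{2k}\le CP$, the expected error tends to zero uniformly as $\mathbb E\|v-\bar v\|^{2k}\to0$.

The remaining claims follow from Lemmas 4.1 and 4.4, and from (8) with $v=\bar v$. ∎

### 4.1 The limit imposed by budget balance

In the next two theorems, $\bar v$ is regular and coupled, and it satisfies the inequalities in (A1) strictly. Small polynomial perturbations of $\bar v$ then remain in $\mathcal V^N$. Constants may depend on $\bar v$.

Write $\bar Q=Q(\bar v')$. The graph with an edge $ij$ whenever $i\ne j$ and $\bar Q_{ij}\ne0$ is connected. Otherwise $\bar Q$ would be block diagonal, and its range $\mathcal T(\bar x)$ would split.

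**Theorem 4.6 (Optimality of the Exponent).** *Suppose also that each $\bar v_i$ is $C^N$. There is $c>0$ such that, for every small $\varepsilon>0$, some information structure with $\|v-\bar v\|\le\varepsilon$ has the following property. For every feasible mechanism with $\sum_it_i\ge0$, every equilibrium with integrable taxes satisfies*
$$\mathbb E\Big[\mathrm{Loss}(v,x)+\sum_it_i\Big]\ge c\,\varepsilon^{2N-2}.$$
*The mechanism may be randomized, may use any message space, and may depend on the information structure.*

For SBB mechanisms, this matches Theorem 4.5 with $k=N-1$.

*Proof.* *Step 1: a nonzero interaction of order $N$.* Give the edge $ij$ the weight $2^i+2^j$. These weights are distinct, so the graph has a unique spanning tree $\mathsf T$ of maximum weight. Let $d_1,\dots,d_N$ be its degrees. The weight of a spanning tree is determined by its degrees, so no other spanning tree has these degrees.

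Put $\psi_j(z)=z^{d_j}$ and consider the valuations $\bar v_j(x)+\theta_j\psi_j(x-\bar x_j)$. Let $W^\star(\theta)$ be the optimal welfare, and let $\bar x+z(\theta)$ be the optimum. By Lemmas 3.1 and 3.2, for small $\theta$ the map $z$ is $C^{N-1}$ and
$$z_i=\sum_j\bar Q_{ij}\big[\theta_j\psi_j'(z_j)+\phi_j(z_j)\big].$$
Here $\phi_j(z)=\bar v_j'(\bar x_j+z)-\bar v_j'(\bar x_j)-\bar v_j''(\bar x_j)z$, so $\phi_j(0)=\phi_j'(0)=0$. Since $\partial W^\star/\partial\theta_j=\psi_j(z_j)$, the function $W^\star$ is $C^N$.

Write $\partial_S$ for one derivative in each $\theta_j$, $j\in S$, evaluated at $\theta=0$. For $1\le|S|\le N-1$,
$$\partial_Sz_i=\sum_j\bar Q_{ij}\big[\mathbf 1_{j\in S}\,\partial_{S\setminus j}\psi_j'(z_j)+\partial_S\phi_j(z_j)\big].$$
Start from $\kappa:=\partial_{\mathcal N}W^\star=\partial_{\mathcal N\setminus1}\psi_1(z_1)$, and apply the chain rule and this recursion repeatedly. The result is a sum over trees with marked vertices $1,\dots,N$ and possibly some unmarked vertices:

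- An edge contributes an entry of $\bar Q$.
- A marked vertex $j$ of degree $n$ contributes $\psi_j^{(n)}(0)$, which is zero unless $n=d_j$.
- An unmarked vertex comes from a derivative of some $\phi_j$ of order at least two, so it has degree at least three.

With $u$ unmarked vertices, the marked degrees sum to at most $2N-2-u$. Since $\sum_jd_j=2N-2$, only $u=0$ contributes, and then only the tree $\mathsf T$. Hence
$$\kappa=\prod_jd_j!\prod_{ij\in\mathsf T}\bar Q_{ij}\ne0.$$

*Step 2: the prior.* Let the types be $\omega_j\in\mathbb R/2\pi\mathbb Z$. Their joint density with respect to the uniform probability measure $d\omega$ is
$$p(\omega_1+\dots+\omega_N),\qquad p(t)=1+\tfrac12\sin t.$$
Note that $|p'|\le p$. Type $\omega_j$ has $\theta_j=\gamma\cos\omega_j$, where $\gamma$ is a fixed multiple of $\varepsilon$ chosen so that $\|v-\bar v\|\le\varepsilon$. Let $U(y,\omega)$ be the welfare of allocation $y$, and let $U^\star(\omega)$ be its maximum.

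*Step 3: indistinguishable deviations.* Fix an equilibrium. Let $y(\omega)$ be its possibly random allocation and $t_i(\omega)$ its expected taxes. Integrals below include expectation over this randomness.

Suppose agent $i$ always acts as type $\omega_i+a$. Changing variables to the imitated type profile, his payoff is
$$\int\big[\bar v_i(y_i)+\gamma\cos(\omega_i-a)\,\psi_i(y_i-\bar x_i)-t_i\big]\;p\Big(\sum_j\omega_j-a\Big)\,d\omega.$$
This is maximized at $a=0$. The shifted density is the same for every $i$. Differentiating at $a=0$ and summing over $i$ gives
$$\Lambda(y):=\int\Big[\gamma\sum_i\sin\omega_i\;\psi_i(y_i-\bar x_i)\,p-U(y,\omega)\,p'\Big]d\omega=-\int\sum_it_i\;p'\,d\omega.$$
Thus $|\Lambda(y)|\le\mathbb E\sum_it_i$.

*Step 4: the efficient allocation.* The envelope theorem gives $\partial U^\star/\partial\omega_i=-\gamma\sin\omega_i\,\psi_i(z_i)$. Integration by parts yields
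$$\Lambda(x^\star)=(N-1)\int U^\star p'\,d\omega=\frac{N-1}2\int U^\star\prod_j\cos\omega_j\,d\omega.$$
The second equality holds because $U^\star$ is even in each $\omega_j$. Integrating by parts once more in each variable,
$$\int U^\star\prod_j\cos\omega_j\,d\omega=\gamma^N\int\frac{\partial^NW^\star}{\partial\theta_1\cdots\partial\theta_N}\prod_j\sin^2\omega_j\,d\omega=\Big(\frac\gamma2\Big)^N(\kappa+o(1)).$$
So $|\Lambda(x^\star)|\ge c\gamma^N$ for small $\gamma$.

*Step 5: comparison.* Put $L=\mathbb E[\mathrm{Loss}+\sum_it_i]$. By Step 3, $|p'|\le p$ and (1),
$$c\gamma^N\le|\Lambda(y)|+\mathbb E\,\mathrm{Loss}+C\gamma\,\mathbb E|y-x^\star|\le L+C\gamma\sqrt L.$$
Therefore $L\ge c\min\{\gamma^N,\gamma^{2N-2}\}=c\gamma^{2N-2}$, after adjusting $c$. ∎

### 4.2 The limit imposed by the message space

**Theorem 4.7 (Message Size).** *Let $\bar v$ be as at the start of Section 4.1. Consider a feasible mechanism in which some agent $i$ sends a message from a bounded subset of $\mathbb R^d$, $d\ge1$. Suppose $x_i$ is Lipschitz in that message, uniformly in the other messages. There is $c>0$, depending on the mechanism, such that for every small $\varepsilon$ some information structure with independent types and $\|v-\bar v\|\le\varepsilon$ gives*
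$$\mathbb E\,\mathrm{Loss}\ge c\,\varepsilon^{4d+2}$$
*under every strategy profile. Hence a guarantee of order $\varepsilon^{2k}$ requires $d\ge(k-1)/2$.*

*Proof.* Put $n=2d$ and choose $j\ne i$ with $\bar Q_{ij}\ne0$. Agent $i$'s type $a$ is uniform on $[-1,1]^n$. Agent $j$'s type $\ell$ is independent and uniform on $\{1,\dots,n\}$. With $\gamma$ a small fixed multiple of $\varepsilon$, let
$$v_i'(x)=\bar v_i'(x)+\gamma\sum_{h=0}^{n-1}a_h(x-\bar x_i)^h,\qquad v_j'=\bar v_j'+\gamma\ell.$$
The other valuations are those of $\bar v$. Let $Z_\ell(a)$ be agent $i$'s efficient allocation. By Lemmas 3.1 and 3.2,
$$Z_\ell(a)=\bar x_i+\gamma(a_0\bar Q_{ii}+\ell\bar Q_{ij})+O(\gamma^2),\qquad \frac{\partial Z_\ell}{\partial a_h}=\gamma\,Q_{ii}(a,\ell)\,(Z_\ell-\bar x_i)^h.$$
The $n$ numbers $Z_\ell(a)$ are thus at least $c\gamma$ apart. Vandermonde's formula gives $|\det DZ|\ge c\gamma^{n(n+1)/2}$.

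The map $Z=(Z_\ell)_\ell$ is also injective. Given $\ell$ and agent $i$'s efficient allocation, strict concavity determines the other allocations. The first-order condition along a direction in $\mathcal T(\bar x)$ with nonzero $i$-th coordinate then determines $v_i'(Z_\ell)$. These $n$ values determine $a$. Consequently $Z(a)$ has a density bounded by $C\gamma^{-d(2d+1)}$.

Fix a strategy profile. Let $Y_\ell(s_i)$ be agent $i$'s expected allocation when he sends $s_i$ and agent $j$ has type $\ell$. The map $Y$ is Lipschitz, with a constant independent of the strategies and of $\varepsilon$. By independence, Jensen's inequality and (1),
$$\mathbb E|Y(s_i)-Z(a)|^2\le\frac{2n}\mu\,\mathbb E\,\mathrm{Loss}.$$

If $(4n/\mu)\,\mathbb E\,\mathrm{Loss}>1$, there is nothing to prove. Otherwise take any $\vartheta\in(0,1]$ with $\vartheta^2\ge(4n/\mu)\,\mathbb E\,\mathrm{Loss}$. With probability at least $1/2$, the point $Z(a)$ is within $\vartheta$ of the image of $Y$. That neighborhood is covered by $C\vartheta^{-d}$ balls of radius $2\vartheta$ in $\mathbb R^{2d}$, so its volume is at most $C\vartheta^d$. Thus
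$$\tfrac12\le C\gamma^{-d(2d+1)}\vartheta^d,$$
and $\vartheta\ge c\gamma^{2d+1}$. Taking the infimum over such $\vartheta$ proves the claim. ∎

## 5 Off-equilibrium Results

In [21], the reason for requiring feasibility and SBB off equilibrium is that the contract is executed while agents learn. Lemma 4.1 gives both properties at all messages. Inequality (6) also supplies the link between robustness and learning. Averaged over types it gave Theorem 4.5, and summed over time it gives convergence.

**Theorem 5.1 (Learning).** *Let the valuation profile $v$ be fixed and regular. From any initial messages, let each agent follow projected gradient ascent on his own message set,*
$$s_i^{n+1}=\operatorname{Proj}\big(s_i^n+\gamma_n\nabla_{s_i}u_i(s^n)\big),$$
*with common positive steps satisfying $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. Then every round is feasible and SBB, and the allocations converge to $x^\star(v)$.*

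*Proof.* Take $\bar v=v$. Projections are nonexpansive and gradients are bounded, so
$$|s^{n+1}-s^\circ|^2\le|s^n-s^\circ|^2-2\gamma_n\Psi(s^n;v)+C\gamma_n^2.$$
By (6), $\sum_n\gamma_n\mathrm{Loss}_n<\infty$. Hence $\liminf_n\mathrm{Loss}_n=0$.

The loss changes by at most $C\gamma_n$ in step $n$. For fixed $a>0$, each sufficiently late passage of the loss from below $a$ to above $2a$ therefore adds at least $ca^2$ to the convergent sum. So there are finitely many such passages, and $\mathrm{Loss}_n\to0$. Now apply (1). ∎

To follow this rule, an agent needs only his own valuation and the previous messages.

## 6 Generalizations

The main restriction of Theorem 4.5 is regularity. It excludes optima at which the binding constraints fix an agent's allocation, including all vertices, and optima within the margin $\rho$ of a change in the binding set. At such profiles our mechanism need not be efficient even under complete information. The complete-information theorem of [21] excludes zero allocations but is not stated under these further restrictions. We do not know the optimal order of robustness at irregular profiles.

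The analysis is also local in $\varepsilon$. The penalty $K$ and the constant in Theorem 4.5 may grow quickly with $k$ and $N$. The common prior is used to add the agents' first-order conditions, and under incomplete information we have proved individual rationality only ex ante. Extending the guarantee to heterogeneous priors or to interim participation would require further arguments.

Finally, [21] proposes vector allocations and nonlinear convex constraints. The two alternating sums of Section 3.3 rely only on smoothness of the optimum and on its invariance under changes of the reports that preserve marginal valuations there. This suggests that the construction extends to those settings, although we have not proved it.
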